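# SOLVENCY GAMES WITH A ROUNDED BALANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a solvency game an investor repeatedly chooses among finitely many favorable, finitely supported integer gambles, trying never to go broke. Optimal play can depend on the last binary digit of the investor's wealth. We ask what the trailing digits are worth, and find that in the worst case ignoring them squares the probability of survival. For every $\epsilon>0$ there is a $d$, independent of the game, such that every game has a strategy that reads only the length and the $d$ leading digits of the current wealth, and survives from each wealth $w$ with probability at least $(1-\epsilon)s^{2+\epsilon}$. Here $s$ is the optimal survival probability from wealth $\lceil(1-\epsilon)w\rceil$. For such strategies, which are deterministic and memoryless, the exponent 2 cannot be lowered for any fixed $d$, even if the starting wealth is multiplied by a constant. The length alone suffices for a guarantee with larger constants.

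## 1. Introduction

Few people know their bank balance to the last digit. We study what this ignorance can cost in the *solvency games* of Berger, Kapur, Schulman and Vazirani [2].

Such a game is a finite set $\mathcal A$ of *actions*, each a finitely supported distribution on the integers with positive mean. An investor with wealth $w\ge1$ picks an action, and a sample from it is added to her wealth. She is ruined when her wealth is $\le0$. A *strategy* is a map $\pi:\mathbb Z_+\to\mathcal A$, and $s^\pi(w)$ is the probability that it is never ruined when started at $w$. Some strategy $\pi^*$ maximizes this probability for all $w$ at once, and we write $s=s^{\pi^*}$.

Call $\pi$ a *$d$-digit strategy* if $\pi(w)$ depends only on the number of binary digits of $w$ and on the first $d$ of them. Such a strategy sees wealth as a floating-point number. A 1-digit strategy sees only $\lfloor\log_2w\rfloor$.

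Here is an example in which the last digit matters. Let $W=1024$, let $L$ be a huge odd number, and write $q_i$ for the probability of payoff $i$:

$$\text{Action A: } q_{-2W}=\tfrac1{10},\ q_L=\tfrac9{10}\qquad\qquad\text{Action B: } q_{-W}=\tfrac13,\ q_L=\tfrac23 .$$

With wealth 1024 the investor should play A, and she fails with probability about $1/10$. With wealth 1025 she should play B, because a loss leaves her a dollar with which to try A. She then fails with probability about $1/30$. Over a long game, errors of this kind might accumulate without limit. We show that they need not.

### 1.1. Motivation

It was observed in [2] that optimal play can depend on the parity of the balance, however large the balance is. It is now known that the optimal strategy need not even be eventually periodic [8]. These results say that the trailing digits affect the best *decision*. They do not say how much the trailing digits affect the *outcome*.

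For a fixed game the question has an easy answer. The risk of ruin vanishes as wealth grows, so a sufficiently large $d$ makes the loss small. But this $d$ depends on the payoffs and their probabilities, and it simply lets the investor see her exact wealth wherever she is at risk. We want to know what a fixed precision guarantees in all games.

### 1.2. Related work

The closest work concerns simple strategies for this model and for one-counter Markov decision processes, which generalize it. The paper [2] gives a condition under which optimal play is eventually constant. Guilmant, Luca, Mayr, Ouaknine and Worrell [8] show that it can be taken eventually periodic when payoffs lie in $\{-2,\dots,1\}$, but not always when they lie in $\{-3,\dots,1\}$. Brázdil, Brožek, Etessami and Kučera [3] compute near-optimal strategies that use the exact counter value below a threshold depending on the instance. Ajdarów, Main, Novotný and Randour [1] study the complexity of verifying and finding strategies that are constant on intervals. We know of no earlier bound on the loss from rounding that is uniform over games.

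For controlled diffusions, there are approximations by policies that are piecewise constant in time [9] or in space [10], under regularity assumptions on the model. We assume no bound on the number of actions, the payoffs, the probabilities or the duration of play.

Several of our tools are borrowed. Verification by submartingales, and inequalities obtained by setting money aside, are in the tradition of Dubins and Savage [7]. Regularizing a value function by inf-convolution, and touching it with parabolas, come from the theory of viscosity solutions [6]. Appendix A approximates a function by quadratics off a small set, an idea used by Caffarelli and Souganidis [4]. It selects the scale by the pigeonhole argument of quantitative differentiation [5].

### 1.3. Results

We consider three questions.

1. Is the order of magnitude of one's wealth enough to play reasonably well?

It is. Every game has a 1-digit strategy with $s^\pi(w)\ge(s(w)/e)^C$ for all $w$, where $C$ is an absolute constant. The risk of this strategy also tends to 0 with the optimal risk, uniformly over games (Theorem 3.1).

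2. What can be guaranteed with a large but fixed number of digits?

For every $\epsilon\in(0,1/2)$ there is a $d$, polynomial in $1/\epsilon$, such that every game has a $d$-digit strategy with

$$s^\pi(w)\ \ge\ (1-\epsilon)\,s\big(\lceil(1-\epsilon)w\rceil\big)^{2+\epsilon}\qquad\text{for all }w\ge1 .$$

This is our main result (Theorem 4.1). Up to a small allowance of capital and a small additive error, rounding at most doubles the risk of ruin.

3. Does the loss disappear as $d$ grows?

It does not. For every $d$ and $\sigma\in(0,1)$ there are games in which optimal play survives with probability at least $\sigma$, while no $d$-digit strategy does appreciably better than $\sigma^2$. This holds even if that strategy starts with any prescribed multiple of the capital (Theorem 4.2).

### 1.4. Notation and terminology

If some action never loses, playing it forever is optimal. We therefore assume that every action can lose. Put $s(w)=0$ for $w\le0$, and write $p=1-s$ and $p^\pi=1-s^\pi$.

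We use the following standard facts (see [2] and [8, §2]). No randomized or history-dependent rule does better than $\pi^*$. The function $s$ is nondecreasing, satisfies $0<s(w)<1$ for $w\ge1$, and tends to 1. If $w\ge 1$ and $Y$ has distribution $\pi^*(w)$, then $\mathbf E\,s(w+Y)=s(w)$.

In [2] the support of each action is also required to have greatest common divisor 1. Our guarantees do not need this, and our examples satisfy it.

For a function $F$ we write $\Delta F(w,y)=F(w+y)-F(w)$. With $\delta=2^{1-d}$, a strategy is $d$-digit exactly when it is constant on the integers of each *cell*

$$\big[\,2^j(1+i\delta),\ 2^j(1+(i+1)\delta)\,\big),\qquad j\ge0,\quad 0\le i<1/\delta .$$

### 1.5. Structure of the paper

Section 2 collects facts about $s$. Section 3 treats 1-digit strategies. Section 4 proves the square law and its sharpness, using a lemma on concave functions that is proved in Appendix A.

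## 2. The optimal survival function

For integers $x\ge0$ define the *hazard* $h(x)=-\log s(x+1)$. It is positive and nonincreasing, and it tends to 0. Our strategies imitate what $\pi^*$ does at some other wealth, and the next lemma says when this is safe.

**Lemma 2.1.** *Let $\pi$ be a strategy and $F:\mathbb Z_+\to[0,\infty)$. Suppose that for every $w\ge1$ there are an integer $0\le x<w$ and a real $c\ge1$ such that $\pi(w)=\pi^*(x+1)$ and*

$$\Delta F(w,y)\le c\,\Delta h(x,y)\qquad\text{for all integers }y\ge-x .$$

*Then $s^\pi\ge e^{-F}$.*

*Proof.* Let $V=e^{-F}$ on $\mathbb Z_+$ and $V=0$ elsewhere. For every integer $y$,

$$\frac{V(w+y)}{V(w)}\ge\Big(\frac{s(x+1+y)}{s(x+1)}\Big)^c ,$$

the right side being 0 when $y<-x$. If $y$ is sampled from $\pi(w)$, the right side has mean at least 1 by Jensen's inequality. So $V(X_t)$ is a submartingale, where $X_t$ is the wealth under $\pi$, stopped at ruin. Hence $V(w)\le\mathbf E\,V(X_t)\le\mathbf{Pr}[X_t>0]$ for every $t$. □

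**Lemma 2.2.** *For $v,w\ge1$ we have $p(v+w)\ge p(v)p(w)$. In particular $s(2w)\le2s(w)$.*

*Proof.* Since $\pi^*(w+\cdot)$ is a strategy, optimal play from $v+w$ falls to $w$ or below with probability at least $p(v)$. From there it fails with probability at least $p(w)$. □

Let $f$ be the largest convex function on $[0,\infty)$ that is at most $h$ at the integers. Call an integer $x$ a *contact point* if $f(x)=h(x)$. Then $f\ge0$, $f\to0$, the point 0 is a contact point, and $f$ is piecewise linear with corners only at contact points. There are infinitely many contact points, since otherwise $f$ would vanish at the last one. Let $m=-f'$, using the right derivative. This is a positive nonincreasing function.

**Lemma 2.3.** *For every real $x\ge0$ we have $x\,m(x)\le2$.*

*Proof.* Let $z$ be the first contact point greater than $x$. By convexity and Lemma 2.2,

$$m(x)\,z/2\le f(\lfloor z/2\rfloor)-f(z)\le h(\lfloor z/2\rfloor)-h(z)\le\log2 .\qquad\square$$

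A game may involve arbitrarily many scales of wealth, so the error we make at a scale must be proportional to the hazard incurred near that scale. To measure that hazard, define for $b>0$

$$\mu(b)=2\int_0^\infty m(x)\min\Big(\frac xb,\frac bx\Big)^{1/2}dx,\qquad n(b)=\frac{\mu(b)}b,\qquad\theta(b)=\int_b^\infty n(z)\,dz .$$

**Lemma 2.4.** *These functions are finite and positive, $\mu'$ is locally Lipschitz, and:*

1. *$m\le n$, $|\mu'|\le n/2$, and $|\mu''(b)|\le3n(b)/b$ almost everywhere.*
2. *$\frac1{2b}\le-\frac{n'(b)}{n(b)}\le\frac3{2b}$. Hence $k^{-3/2}\le n(kb)/n(b)\le k^{-1/2}$ for $k\ge1$.*
3. *$\theta$ is convex, and $2\mu(b)\le\theta(b)\le8f(a)+32\sqrt{a/b}$ for every $a\ge0$.*

*Proof.* By Lemma 2.3, $\mu\le16$. The range $x<b$ of the integral gives $\mu(b)\ge\frac43\,b\,m(b)$. Differentiation gives

$$\mu'(b)=-b^{-3/2}\int_0^bm(x)x^{1/2}dx+b^{-1/2}\int_b^\infty m(x)x^{-1/2}dx ,$$

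from which (1) and (2) follow. Convexity and the lower bound in (3) follow from (2). For the upper bound, exchange the order of integration to get

$$\theta(b)\le8\int_0^\infty m(x)\min\big(1,\sqrt{x/b}\,\big)\,dx .$$

The range $x>a$ contributes at most $8f(a)$. By Lemma 2.3 the range $x<a$ contributes at most $32\sqrt{a/b}$. □

## 3. One-digit strategies

**Theorem 3.1.** *There is an absolute constant $C\ge1$ such that every game has a 1-digit strategy $\pi$ with*

$$s^\pi(w)\ge s(v)^C\exp\Big(-C\sqrt{(v-1)/w}\Big)\qquad\text{for all }v,w\ge1 .$$

*Proof.* Fix $j\ge0$ and put $B=2^j/22$. Let $x_0$ be the last contact point that is at most $B$. For $z\ge x_0$, Lemma 2.4 gives

$$m(z)=m(\max(z,B))\le n(\max(z,B))<3n(B+z).$$

So for integers $x>x_0$,

$$h(x_0)-h(x)\le f(x_0)-f(x)<3\big(\theta(B+x_0)-\theta(B+x)\big).$$

Therefore $h(x)-3\theta(B+x)$ attains its minimum over the integers $x\ge0$ at some $x\le B$. Let $\pi$ play $\pi^*(x+1)$ on $[2^j,2^{j+1})$.

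We verify Lemma 2.1 for $F(w)=264\,\theta(w/11)$. Take $w\in[2^j,2^{j+1})$ and put $a=B+x$ and $b=w/11$. Then $a\le b\le4a$, so $c=8n(b)/n(a)$ is at least 1. Let $R(t)=n(b+t/11)/n(a+t)$. By the minimality of $x$, for integers $y\ge-x$,

$$c\,\Delta h(x,y)-\Delta F(w,y)\ge24\int_0^yn(a+t)\big(R(t)-R(0)\big)\,dt .$$

For $-a<t\le4a$ we have

$$(\log R)'(t)\ge\frac1{2(a+t)}-\frac3{2(11b+t)}\ge0 .$$

For $t\ge4a$ we have $b+t/11\le a+t$, so $R(t)\ge1\ge R(0)$. Thus $t\,(R(t)-R(0))\ge0$ throughout, and the integral is nonnegative.

Lemma 2.1 gives $s^\pi\ge e^{-F}$. Now apply Lemma 2.4(3) with $v-1$ in place of $a$. □

**Remark 3.2.** Taking $v=w$ gives $s^\pi\ge(s/e)^C$. Taking $v=\lceil w/k\rceil$ and using Lemma 2.2 gives

$$p^\pi(w)\le C\,p(w)^{1/k}+C/\sqrt k$$

for every integer $k\ge1$. So $\pi$ is nearly safe wherever optimal play is nearly safe.

## 4. Strategies with more digits

**Theorem 4.1.** *For every $\epsilon\in(0,1/2)$ there is a $d\le(1/\epsilon)^{O(1)}$ such that every game has a $d$-digit strategy $\pi$ with*

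$$s^\pi(w)\ge(1-\epsilon)\,s\big(\lceil(1-\epsilon)w\rceil\big)^{2+\epsilon}\qquad\text{for all }w\ge1 .$$

One might expect that a better argument would bring the exponent down to $1+\epsilon$. In fact the square is forced at every level of risk.

**Theorem 4.2.** *Let $d,M\ge1$ be integers, $\sigma\in(0,1)$ and $\epsilon>0$. There is a game with $s(1)\ge\sigma$ in which every $d$-digit strategy $\pi$ has $s^\pi(w)\le\sigma^2+\epsilon$ for all $1\le w\le M$.*

**Remark 4.3.** The allowance of capital in Theorem 4.1 is also needed. Take the example of Section 1 with $W=2^d$, so that $W$ and $W+1$ share a cell. As $L\to\infty$ we have $s(W)\ge9/10-o(1)$ and $s(W+1)\ge29/30-o(1)$. Playing B on the cell gives $s^\pi(W)\le2/3$, and playing A gives $s^\pi(W+1)\le9/10$. So for large $L$, every $d$-digit strategy has $s^\pi<s^2-0.03$ at one of the two points.

The proof of Theorem 4.1 has two stages. We first construct a function $\Phi$, at most about $2h$, that satisfies the inequality of Lemma 2.1 with room to spare. We then perturb $\Phi$ so that a single $x$ serves a whole cell.

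In Sections 4.1 and 4.2, fix $\epsilon\le1/10$. We write $X\lesssim Y$ if $X\le KY$, where $K$ depends only on $\epsilon$ and is at most a fixed power of $1/\epsilon$. The letter $K$ always denotes such a constant, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. By Lemma 2.4(2), each of $\mu,n,\theta$ takes comparable values at comparable arguments.

### 4.1. A hazard function with room to spare

For $u>0$ and $y>-u$ put

$$T(u,y)=|\Delta\theta(u,y)|,\qquad\omega(u,y)=\min\Big(\frac{T(u,y)^2}{\mu(u)},\ T(u,y)\Big).$$

By Lemma 2.4(2),

$$\omega(u,y)\asymp\mu(u)\,y^2/u^2\qquad\text{if }|y|\le u/2,\tag{4.1}$$

$$\omega(u,y)\asymp T(u,y)\gtrsim\mu(u)+\mu(u+y)\qquad\text{if }|y|\ge u/5.\tag{4.2}$$

**Proposition 4.4.** *There are a locally Lipschitz function $\Phi$ on $(0,\infty)$ and a constant $\kappa\gtrsim1$ with the following properties.*

1. *$\theta(w)\lesssim\Phi(w)\le(2+16\epsilon)\,h\big(\lceil(1-\sqrt\epsilon)w\rceil-1\big)+32\epsilon$.*
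2. *$-\Phi'\asymp n$ almost everywhere, and $\Phi''(w)\le Kn(w)/w$ in the sense of distributions.*
3. *For each real $u>0$ there are an integer $0\le x\le(1-\epsilon^2/8)u$ and a real $c\in[1+\epsilon,2]$ such that*
$$\Delta\Phi(u,y)\le c\,\Delta h(x,y)-\kappa\,\omega(u,y)\qquad\text{for all integers }y\ge-x .$$

The idea is to split the wealth into a stake $x$, which is played optimally, and a reserve. The reserve is charged the hazard of a second stake $1/\epsilon$ times its size. This charge is just large enough to keep the reserve comparable to the total wealth. The two hazards add, and this is the source of the square.

*Proof.* Let $\bar f(b)=\frac1\epsilon\int_{1-\epsilon}^1f(tb)\,dt$. Then

$$-\bar f'(b)=\frac1{\epsilon b^2}\int_{(1-\epsilon)b}^bz\,m(z)\,dz ,$$

so $(1-\epsilon)m\le-\bar f'\le\frac32n$ and $|\bar f''(b)|\lesssim n(b)/b$. For $a\ge0$ and $b>0$ define

$$Q(a,b)=\sqrt{(a-\bar f(b))^2+\mu(b)^2},$$

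$$G(a,b)=(1+2\epsilon)a+(1+6\epsilon)\bar f(b)+\epsilon\,\theta(b)-\tfrac\epsilon4\,Q(a,b).$$

We have $\mu\le Q\le a+\bar f+\mu$ and $|\partial_aQ|\le1$. Also

$$|\partial_bQ|\le|\bar f'|+|\mu'|\le2n,\qquad|\partial_b^2Q|\le|\bar f''|+|\mu''|+\frac{(\bar f')^2+(\mu')^2}{Q}\lesssim\frac nb .$$

Hence $G\ge\epsilon\theta/2$ and, uniformly in $a$,

$$1+\epsilon\le\partial_aG\le1+3\epsilon,\qquad(1+4\epsilon)m+\tfrac\epsilon2n\le-\partial_bG\lesssim n,\qquad|\partial_b^2G|\lesssim\frac nb.\tag{4.3}$$

Define

$$\Phi(w)=\min\Big\{G\Big(h(x),\frac{w-x}\epsilon\Big):\ x\in\mathbb Z,\ 0\le x<w\Big\}.$$

*The reserve is never small.* Let $x$ attain the minimum and put $b=(w-x)/\epsilon$. We claim that

$$\epsilon w/8\le b\le w/\epsilon.\tag{4.4}$$

The upper bound is clear. Suppose $b<\epsilon w/8$. Let $x'$ be the last contact point that is at most $w/2$, and put $b'=(w-x')/\epsilon\ge w$. Since $h(x')=f(x')$ and $h(x)\ge f(w)$, (4.3) gives

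$$G(h(x'),b')-G(h(x),b)<(1+3\epsilon)\big(f(x')-f(w)\big)-(1+4\epsilon)\big(f(b)-f(w)\big).$$

If $x'\ge b$, then $f(x')\le f(b)$. If $x'<b$, then $f$ is affine on $[x',w/2]$, so

$$f(x')-f(b)\le\frac b{w/2-b}\big(f(b)-f(w/2)\big)\le\frac\epsilon2\big(f(b)-f(w)\big).$$

As $(1+3\epsilon)(1+\epsilon/2)\le1+4\epsilon$, in both cases $x'$ gives a smaller value than $x$. This contradiction proves (4.4).

*Property (1).* The lower bound follows from $G\ge\epsilon\theta/2$ and (4.4). For the upper bound, try $x=\lceil(1-\sqrt\epsilon)w\rceil-1$. Then $b>w/\sqrt\epsilon$, so $(1-\epsilon)b\ge x$. Hence $\bar f(b)\le h(x)$, and $\theta(b)\le8h(x)+32$ by Lemma 2.4(3).

*Property (2).* By (4.4), $\Phi$ is locally the minimum of finitely many functions $w\mapsto G(h(x),(w-x)/\epsilon)$ with $w-x\asymp w$. Each of them satisfies (2) by (4.3), and both conditions pass to minima.

*Property (3).* Let $x$ attain the minimum at $u$. Put $b=(u-x)/\epsilon$ and $c=\partial_aG(h(x),b)$. The bounds on $x$ and $c$ follow from (4.4) and (4.3). We first show that

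$$|h(x)-\bar f(b)|\lesssim\mu(u).\tag{4.5}$$

Since $b\asymp u$ and $m\le n$, we have $|\bar f(b)-f(u)|\lesssim\mu(u)$. Also $h(x)\ge f(u)$. For the other direction, let $x'$ be the last contact point that is at most $u/2$, and put $b'=(u-x')/\epsilon\asymp u$. Then

$$G(h(x),b)\le G(h(x'),b')\le G(h(x'),b)+K\mu(u),$$

so $h(x)\le h(x')+K\mu(u)$. Finally, $h(x')\le f(u/2)+\frac u2\,m(u/2)\le f(u)+K\mu(u)$. This proves (4.5).

Now take an integer $y\ge-x$ and put $D=\Delta h(x,y)$. The stake $x+y$ is allowed at wealth $u+y$ and leaves the same reserve, so

$$\Delta\Phi(u,y)\le G(h(x)+D,b)-G(h(x),b).$$

The function $G$ is concave in $a$, with $-\partial_a^2G=\frac\epsilon4\mu^2/Q^3$. By (4.5) this is $\gtrsim1/\mu(u)$ when $|a-h(x)|\le\mu(u)$. Therefore

$$cD-\Delta\Phi(u,y)\gtrsim\min\big(D^2/\mu(u),\ |D|\big)\ge0.\tag{4.6}$$

By (2), $|\Delta\Phi(u,y)|\asymp T(u,y)$. If $|D|\ge|\Delta\Phi(u,y)|/4$, then (4.6) gives (3). Otherwise $|cD|\le|\Delta\Phi(u,y)|/2$. The left side of (4.6), being nonnegative, is then at least $|\Delta\Phi(u,y)|/2\gtrsim\omega(u,y)$. □

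### 4.2. One action for a whole cell

The function $\Phi$ may have corners at all scales, so the action that suits one point of a cell may fail at the next. The following lemma repairs this.

For functions $\psi,\varphi$ on $\mathbb R$, write $(\psi,w)\preceq_\tau(\varphi,u)$ if $|w-u|\le\tau$ and there is a number $g$ with $|g|\le\tau$ such that

$$\Delta\psi(w,y)\le\Delta\varphi(u,y)+gy+\tau y^2\qquad\text{for all }y\in\mathbb R .$$

These relations can be chained, and their subscripts add.

**Lemma 4.5.** *For every $\tau\in(0,1/2)$ there is a $\delta=2^{1-d}$, with $d\le(1/\tau)^{O(1)}$, that has the following property. For each concave 1-Lipschitz function $\varphi$ on $\mathbb R$ there is a function $\psi$ such that:*

1. *$|\psi-\varphi|\le\tau$, and $\psi=\varphi$ outside $(1,4)$.*
2. *$(\psi,w)\preceq_\tau(\varphi,w)$ for every $w\notin[1,2)$.*
3. *For each interval $I=[1+i\delta,1+(i+1)\delta)\subseteq[1,2)$ there is a point $u$ with $(\psi,w)\preceq_\tau(\varphi,u)$ for every $w\in I$.*

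The proof is in Appendix A.

*Proof of Theorem 4.1:* Let $\tau$ be a sufficiently high fixed power of $\epsilon$. The constants implicit in $\lesssim$ will not depend on $\tau$. Take $d$ from Lemma 4.5.

By Proposition 4.4(2) we can choose $A_j=K\mu(2^j)$ so that, for every $j\ge0$,

$$\varphi_j(z)=\Phi(2^jz)/A_j-z^2/20$$

is concave and 1-Lipschitz on $[1/8,8]$. Extend $\varphi_j$ affinely on both sides, keeping these properties. Let $\psi_j$ be given by Lemma 4.5, and put

$$E(w)=\sum_{j\ge0}A_j\,(\psi_j-\varphi_j)(w/2^j),\qquad F=\Phi+E-\sqrt\tau\,\theta .$$

At most two terms of the sum are nonzero at any point, so $|E|\lesssim\tau\mu$. Since $\mu\le\theta\lesssim\Phi$, we get $0\le F\le(1+\epsilon)\Phi$.

Consider a cell in $[2^j,2^{j+1})$. Let $u$ be $2^j$ times the point that Lemma 4.5(3) provides for it, and let $x,c$ be given by Proposition 4.4(3) at $u$. The strategy $\pi$ plays $\pi^*(x+1)$ throughout the cell.

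Fix an integer $w$ in the cell. Then $|u-w|\le\tau w$, and hence $x<w$. We claim that there is a $\lambda\in[1-K\sqrt\tau,\,1]$ such that

$$\Delta F(w,y)\le\lambda\,\Delta\Phi(u,y)+K\sqrt\tau\,\omega(u,y)\qquad\text{for all }y\ge-x.\tag{4.7}$$

*Small payoffs, $|y|\le w/4$.* Only the terms of $E$ with index within 2 of $j$ can be nonzero on $[3w/4,5w/4]$. Apply Lemma 4.5(3) to the term with index $j$, and Lemma 4.5(2) to the others. Restoring the quadratic $z^2/20$ changes the linear coefficient by at most $\tau$. After rescaling, and using (4.1), we obtain

$$\Delta(\Phi+E)(w,y)\le\Delta\Phi(u,y)+g_1\,n(w)\,y+K\tau\,\omega(u,y),$$

where $|g_1|\lesssim\tau$ and $g_1$ does not depend on $y$. By convexity, $-\Delta\theta(w,y)\le n(w)\,y$. So the same inequality holds for $\Delta F(w,y)$ with $g_1$ replaced by

$$g=g_1+\sqrt\tau\in[0,2\sqrt\tau].$$

Let $-\xi$ be the right derivative of $\Phi$ at $u$. By Proposition 4.4(2) and (4.1), $\xi\asymp n(w)$ and

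$$\xi y\le-\Delta\Phi(u,y)+K\omega(u,y).$$

Because $g\ge0$, we may substitute this bound for $y$. This gives (4.7) with $\lambda=1-g\,n(w)/\xi$.

*Large payoffs, $|y|>w/4$.* Since $y\ge-x$, we have $u+y\ge\epsilon^2u/8$, and so $w+y\asymp u+y\gtrsim w$. Write $T=T(u,y)$. By Proposition 4.4(2) and (4.2), each of

$$|\Phi(w)-\Phi(u)|,\qquad|\Phi(w+y)-\Phi(u+y)|,\qquad|E(w)|,\qquad|E(w+y)|$$

is $\lesssim\tau\big(\mu(u)+\mu(u+y)\big)\lesssim\tau T$. Also $|\Delta\theta(w,y)|\lesssim T$ and $(1-\lambda)|\Delta\Phi(u,y)|\lesssim\sqrt\tau\,T$. Since $T\asymp\omega(u,y)$, (4.7) follows with the same $\lambda$.

For small $\tau$ we have $K\sqrt\tau\le\lambda\kappa$ and $\lambda c\ge1$. So (4.7) and Proposition 4.4(3) give

$$\Delta F(w,y)\le\lambda c\,\Delta h(x,y)\qquad\text{for all integers }y\ge-x .$$

By Lemma 2.1 and Proposition 4.4(1),

$$s^\pi(w)\ge e^{-32\epsilon(1+\epsilon)}\ s\big(\lceil(1-\sqrt\epsilon)w\rceil\big)^{(2+16\epsilon)(1+\epsilon)} .$$

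Replacing $\epsilon$ by $\epsilon^2/100$ gives the theorem. □

### 4.3. The square is necessary

We build a ladder of $N$ rungs, on which each attempt to climb carries the same small risk. An investor who knows her balance needs about one attempt per rung. One who rounds it cannot tell whether an attempt fell just short, and has to make two.

*Proof of Theorem 4.2:* By starting from a slightly larger $\sigma$ and a smaller $\epsilon$, it suffices to obtain $s(1)\ge\sigma-\epsilon$ and $s^\pi(w)\le\sigma^2+\epsilon$.

Choose, in this order, a small $\rho$ with $1/\rho$ an integer, a large integer $N$, and a large power of two $R$. Put $\eta=N^{-1}\log(1/\sigma)$ and $a_0=B_0=W_0=0$. For $i\ge1$ put

$$a_i=R^{3i},\qquad B_i=R^{3i+1},\qquad W_i=(1+2^{-d})R^{3i+2}.$$

For large $R$ and $i\ge1$, the interval $I_i=[W_i-2B_i,\,W_i+2B_i]$ lies in a single cell.

For $0\le i<N$, action $\mathrm A_i$ charges a *fee* $a_i$ with probability $1-\rho$. Otherwise it makes a *draw*, with the following outcomes.

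| Outcome | Payoff | Probability, given a draw |
|---|---|---|
| crash | $-a_{N+1}$ | $\eta$ |
| full gain | $W_{i+1}+B_{i+1}$ | $(1-\eta)(1-2\rho)$ |
| short gain | $W_{i+1}-B_{i+1}$ | $(1-\eta)\rho$ |
| setback | $-W_i$ | $(1-\eta)\rho$ |

Action $\mathrm A_N$ loses $a_N$ with probability $1-\rho$, and otherwise gains $2a_N/\rho$. Some of these actions have negative mean. We correct this at the end.

*An investor who knows her balance.* She keeps an index $i$, initially 0. If $i<N$, she plays $\mathrm A_i$ until a draw occurs; call this a round. She raises $i$ by one after a full gain, and lowers it by one after a setback if $i>0$. Once $i=N$ she plays $\mathrm A_N$ forever.

Suppose there is no crash and no round has more than $R/4$ fees. By induction she stays solvent and begins each round with wealth at least $W_i+B_i/2$. Indeed, she reaches the draw with at least $W_i+B_i/4$, and for $i\ge1$ even a setback leaves her $B_i/4>W_{i-1}+B_{i-1}/2$.

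In the absence of crashes the index dominates a random walk with drift $1-3\rho$. So it reaches $N$ within $N'=\lceil N/(1-4\rho)\rceil$ rounds, with probability tending to 1 as $N\to\infty$. The probability of no crash in $N'$ rounds tends to $\sigma^{1/(1-4\rho)}$. As $R\to\infty$, the probability that one of these rounds has more than $R/4$ fees tends to 0. So does the probability that $\mathrm A_N$ fails from wealth $W_N\ge R^2a_N$. She therefore survives from wealth 1 with probability at least $\sigma-\epsilon$.

*A $d$-digit strategy $\pi$, started at $w\le M$.* Call a move *reckless* if it plays $\mathrm A_j$ at wealth at most $a_j$. Follow the play until there has been a ruin, a reckless move, a wealth above $a_N$, or $2N$ draws. Survival requires one of the following events.

1. The first reckless move is survived. This has probability at most $\rho$.
2. At least $(2-\rho)N-1$ draws are survived. Crashes are fatal at these wealths, so this has probability at most $(1-\eta)^{(2-\rho)N-1}$.
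3. The wealth exceeds $a_N$ after fewer draws than that, with no reckless move.

To bound the third event, consider play with no reckless move and at most $2N$ draws. For $1\le i\le N$, let $t_i$ be the first time the wealth exceeds $a_i$. Before $t_i$ only $\mathrm A_0,\dots,\mathrm A_{i-1}$ are played. Without a gain from $\mathrm A_{i-1}$, the wealth is at most $M+4NW_{i-1}\le a_i$. So $t_i$ is the time of the first gain from $\mathrm A_{i-1}$. The wealth at that time lies in $[W_i-B_i,\,W_i+2B_i]\subseteq I_i$.

Let $J$ be the set of $i\in\{1,\dots,N-1\}$ for which $\pi$ plays $\mathrm A_i$ on $I_i$.

Suppose $|J|\ge\rho N$. For $i\in J$, the gain at time $t_i$ is short with conditional probability at least $\rho$. In that case the wealth is below $W_i$, and the next move is fatal with probability at least $\rho^2$. So the third event has probability at most $(1-\rho^3)^{\rho N}$.

Suppose $|J|<\rho N$. For $i\notin J$ with $1\le i<N$, the action on $I_i$ is either reckless or some $\mathrm A_j$ with $j<i$. In the latter case the first draw after $t_i$ is made with $\mathrm A_j$, unless $R$ fees in a row come first. The draw at $t_{i+1}$ is made with $\mathrm A_i$, so there are at least two draws in $(t_i,t_{i+1}]$. Without such a run of fees, reaching $t_N$ therefore takes at least $2N-1-|J|>(2-\rho)N-1$ draws. So the third event has probability at most $N(1-\rho)^R$.

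In both cases

$$s^\pi(w)\le\rho+(1-\eta)^{(2-\rho)N-1}+(1-\rho^3)^{\rho N}+N(1-\rho)^R\le\sigma^2+\epsilon/2 .$$

*Making the means positive.* Modify each action so that with probability $\zeta$ it pays a jackpot instead. Take the jackpot to be a prime so large that every action has positive mean and support with greatest common divisor 1. The first investor can set jackpots aside, so her guarantee is unchanged. The analysis of $\pi$ followed at most $2N/\rho+1$ moves in expectation, so its bound increases by at most $\zeta(2N/\rho+1)$. This is less than $\epsilon/2$ for small $\zeta$. □

## 5. Discussion

Theorem 4.2 exploits the fact that the cells are fixed before the game is known. Suppose instead that the investor may choose her own wealth brackets, with a bounded number of them between any $W$ and $2W$. Theorem 4.1 still applies, and we do not know whether the exponent then drops to $1+\epsilon$.

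Our value of $d$ is polynomial in $1/\epsilon$ because of the search over scales in Appendix A. It would be interesting to know whether $O(\log(1/\epsilon))$ digits suffice. We also do not know whether the factor $1-\epsilon$ in front of the bound can be removed, which would control very small risks in relative terms.

Finally, Theorems 3.1 and 4.1 are existence results. The strategies are built from $\pi^*$, and we make no claim about the cost of finding them.

## Appendix A. Proof of Lemma 4.5

Let $\beta\le2^{-9}$ be a power of two, and put

$$\alpha=150\beta,\qquad\delta=\beta^{\,2+4\beta^{-9}}.$$

We prove the lemma with $O(\beta)$ in place of $\tau$, where all implied constants are absolute. It then suffices to take $\beta$ to be a small constant multiple of $\tau$. Derivatives of concave functions are right derivatives.

We stretch $[1,2)$ by $\alpha$, make the function quadratic on most short intervals, and then cut out a set of length $\alpha$ that contains all the other intervals.

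*Step 1: stretching.* Let

$$\varphi_1(z)=\min\big\{\varphi(z),\ \varphi(z-\alpha)+\alpha(3-2z)\big\}.$$

This function is concave and 2-Lipschitz. The first expression attains the minimum for $z\le1$, and the second for $z\ge2$. According to which expression attains it at $z$,

$$(\varphi_1,z)\preceq_{2\alpha}(\varphi,z)\qquad\text{or}\qquad(\varphi_1,z)\preceq_{2\alpha}(\varphi,z-\alpha).\tag{A.1}$$

*Step 2: choosing a scale.* The measure $\nu=-\varphi_1''$ has mass at most 4. For $k\ge1$, divide $[1,2+\alpha)$ into half-open intervals of length $\beta^{4k}$. Let $q_k$ be the function equal to $\nu(J)/|J|$ on each such interval $J$.

The numbers $S_k=\int_1^{2+\alpha}\sqrt{1+q_k}$ lie in $[0,6]$, and they are nonincreasing by Jensen's inequality. So some $k\le\beta^{-9}$ has $S_k-S_{k+1}\le6\beta^9$. Fix this $k$, put $\ell=\beta^{4k}$, and call its intervals *blocks*. Note that $\delta$ divides $\beta^2\ell$.

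Write $\mathbf E$ for the average over a block. Call the block *good* if it is neither the first nor the last block, and on it

$$q_k\le1/\beta\qquad\text{and}\qquad\mathbf E|q_{k+1}-q_k|\le\beta^3 .$$

Blocks with $q_k>1/\beta$ have total length at most $4\beta$. On any block put $X=1+q_{k+1}$ and $a=\mathbf EX=1+q_k$. By the Cauchy–Schwarz inequality,

$$(\mathbf E|X-a|)^2\le4a\,\mathbf E\big(\sqrt X-\sqrt a\big)^2=8a^{3/2}\big(\sqrt a-\mathbf E\sqrt X\big).$$

So a block with $q_k\le1/\beta$ and $\mathbf E|q_{k+1}-q_k|>\beta^3$ contributes at least $\beta^8\ell/23$ to $S_k-S_{k+1}$. All contributions are nonnegative, so such blocks have total length at most $138\beta$. Altogether, the blocks that are not good have total length at most $144\beta$.

*Step 3: smoothing.* Define a Lipschitz function $e$, vanishing on $(-\infty,1]$, as follows. On a good block $[z_0,z_0+\ell)$ let

$$e'(z)=\nu([z_0,z))-q_k\cdot(z-z_0),$$

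and let $e'=0$ elsewhere. Then $\varphi_2=\varphi_1+e$ is concave, because $-\varphi_2''$ is obtained from $\nu$ by spreading the mass of each good block uniformly over it.

Within a good block, $|e'|\le\beta^3\ell$ at the endpoints of the intervals of level $k+1$. Between these endpoints, monotonicity of $\nu([z_0,z))$ adds at most $q_k\beta^4\ell\le\beta^3\ell$. So $e$ is $2\beta^3\ell$-Lipschitz.

Call $z$ *admissible* if $(\varphi_2,z)\preceq_\beta(\varphi_1,z)$. We need two facts.

(i) Every $z\notin(1,2+\alpha)$ is admissible. Indeed, $\Delta e(z,y)=0$ for $|y|\le\ell$, and otherwise $\Delta e(z,y)\le2\beta^3\ell|y|\le\beta y^2$.

(ii) Every real $z_1$ is within $2\beta^2\ell$ of an admissible point. To see this, let $z$ maximize $e(z)-\beta(z-z_1)^2$. The Lipschitz bound gives $|z-z_1|\le2\beta^2\ell$, and maximality gives $\Delta e(z,y)\le2\beta(z-z_1)y+\beta y^2$.

*Step 4: cutting.* Remove length $\beta\ell$ from both ends of each good block. The remaining intervals have total length at least $1+\alpha-148\beta\ge1$. Keep them from left to right, shortening the last one if necessary, until their total length is exactly 1.

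This yields half-open intervals $C_1<\dots<C_r$ whose lengths are multiples of $\delta$. Let $\gamma_i$ be the value of $q_k$ on the block containing $C_i$, so that $\varphi_2''=-\gamma_i$ on that block. Define $1=w_0<\dots<w_r=2$ by $w_i-w_{i-1}=|C_i|$.

Let $P(w)=w$ for $w<1$ and $P(w)=w+\alpha$ for $w\ge2$, and let $P$ translate $[w_{i-1},w_i)$ onto $C_i$. Then $P(w)-w$ is a nondecreasing step function that jumps by at least $\beta\ell$ at each of $w_0,\dots,w_r$. Put

$$U(w)=\beta\ell\sum_{i=1}^r\gamma_i\big(\mathbf 1\{w\ge w_{i-1}\}+\mathbf 1\{w\ge w_i\}\big),$$

so that $0\le U\le8\beta$. Define the Lipschitz function $\psi_0$ by $\psi_0(1)=\varphi(1)$ and

$$\psi_0'(w)=\varphi_2'(P(w))-U(w).$$

Suppose that $w\in[w_{i-1},w_i)$ and $|z-P(w)|<\beta\ell$. Put $g=\gamma_i\,(z-P(w))$, so that $|g|\le\beta\ell\gamma_i\le4\beta$. We claim that

$$\psi_0'(w+t)\le\varphi_2'(z+t)+g-U(w)\qquad\text{for }t>0,\tag{A.2}$$

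with the reverse inequality for $t<0$. There are three cases.

- If $w+t\in[w_{i-1},w_i)$, then $P(w)+t$ and $z+t$ lie in the same good block, and (A.2) is an equality.
- If $w+t\ge w_i$, then $P(w+t)\ge P(w)+t+\beta\ell\ge z+t$ and $U(w+t)\ge U(w)+|g|$. So (A.2) follows from the concavity of $\varphi_2$.
- If $w+t<w_{i-1}$, then $P(w+t)\le z+t$ and $U(w+t)\le U(w)-|g|$, which gives the reverse inequality.

For $w\notin[1,2)$ the same inequalities hold with $z=P(w)$ and $g=0$, because $P(w)-w$ and $U$ are nondecreasing. In either situation, integration gives

$$(\psi_0,w)\preceq_{O(\beta)}(\varphi_2,z).\tag{A.3}$$

*Step 5: conclusion.* Each interval $I$ in (3) lies in a single $[w_{i-1},w_i)$. By (ii) there is an admissible $z$ with

$$|z-P(w)|\le2\beta^2\ell+\delta<\beta\ell\qquad\text{for all }w\in I .$$

Chaining (A.3), admissibility and (A.1) gives (3) for $\psi_0$, with $u=z$ or $u=z-\alpha$. For $w\notin[1,2)$ the point $P(w)$ is admissible by (i), and the same chain ends at $(\varphi,w)$. This gives (2) for $\psi_0$.

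It remains to arrange (1). On $(-\infty,1]$ we have $\psi_0=\varphi$. Since $w\le P(w)\le w+\alpha$, on $[1,2]$ we have

$$|\psi_0-\varphi_2|\le\int_{\mathbb R}\big(\varphi_2'(z)-\varphi_2'(z+\alpha)\big)\,dz+8\beta\le4\alpha+8\beta ,$$

and also $|\varphi_2-\varphi|=O(\beta)$. On $[2,\infty)$ we have $\psi_0'=\varphi'-2\alpha-U(2)$. So there $\psi_0-\varphi$ equals an affine function $\Lambda$ with coefficients $O(\beta)$.

Fix a smooth function $\chi$ that is 0 on $(-\infty,3]$ and 1 on $[4,\infty)$, and put $\psi=\psi_0-\chi\Lambda$. Then (1) holds. The first two derivatives of $\chi\Lambda$ are $O(\beta)$ everywhere, so (2) and (3) pass from $\psi_0$ to $\psi$. □
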